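\documentclass[12pt]{article}
\usepackage{times,amssymb,amsmath,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sm}{softmax}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{\Large \bf How accurately can a convex loss with $d$ outputs estimate multiclass conditional probability?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Xu and Wang estimate the conditional probabilities of $K$ classes from a small number of quantile regression functions. This paper asks what accuracy is possible, in the limit of vanishing excess risk, when their check loss is replaced by any convex loss with $d$ outputs and their bracketing rule by any function of the fitted values. Let $\bar t_k$ be the expected conditional probability outside the $k$ most likely classes. A modified quantile regression attains $L_1$ error arbitrarily close to $4\bar t_{\lceil d/2\rceil}$, or less, for every distribution. Conversely, for every distribution whose logits contain independent Gaussian noise of standard deviation $\sigma\le 1/2$, each convex loss incurs error at least $\sigma\bar t_{2d+2}/160$. The two indices can be moved to $d$ and $d+2$ at the price of factors polynomial in $d$, and none of these constants depends on $K$. The lower bound rests on a new inequality, which shows that a $d$-dimensional convex M-estimator with independent lognormal weights carries Fisher information of order $d$ at most about them. For Dirichlet class probabilities with parameters at most one, unmodified jittered quantiles at suitable levels explain an optimal share of the variance up to a factor of 11.
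\end{abstract}

\section{Introduction}

Classification problems with very many labels call for probability estimates that do not need one regression function per class. Let ${\bf X}$ be a covariate, let $Y\in\{1,\ldots,K\}$ be a label, and let $p({\bf x})$ be the vector with entries $p_i({\bf x})=\Pr(Y=i|{\bf X}={\bf x})$. A common strategy is to fit $d$ real functions of ${\bf x}$ by minimizing a convex loss, and then to decode the $d$ fitted values into $K$ probabilities. The accuracy available for a given $d$ is the subject of this paper.

Xu and Wang (2012) give a model-free method of this kind. They add uniform noise to $Y$, fit $d=m-1$ conditional quantiles, and count the quantiles that fall on each class. Their bound on the $L_1$ error is the sum of an estimation term and a term $4K/m$, which remains however large the sample is. One may hope to reduce this term by a different jitter, label order or decoder, or by leaving quantiles altogether. To find the limit of all such changes, a lower bound is needed that covers every convex loss.

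In the literature, lower bounds for general convex losses concern exact consistency over all distributions. Ramaswamy and Agarwal (2016) show that calibration for the 0--1 loss requires $d\ge K-1$. The reason is that the probability vectors sharing a minimizer contain a flat of codimension at most $d$; see also Agarwal and Agarwal (2015) and Finocchiaro, Frongillo and Waggoner (2021). This argument exhibits vectors that are confused with one another, but it does not bound the average error under a given law of $p({\bf X})$. Weaker forms of consistency have been obtained for particular losses by Agarwal and Agarwal (2015), who also use vectors of quantiles, by Nueve et al. (2024), and by Zhang (2026). Work on the softmax bottleneck (Yang et al., 2018) fixes the decoder. For instance, Zucchet, Lee and Linderman (2026) find that a linear softmax layer needs dimension $2k$ to represent the uniform distributions on all supports of size $k$. Finally, least squares regression on linear codes of the label (Hsu et al., 2009) brings in compressed sensing, which reaches the best $k$-term approximation error with $d=O(k\log(K/k))$ (Cand\`es, Romberg and Tao, 2006; Cohen, Dahmen and DeVore, 2009). The logarithm is necessary for nonadaptive linear sketches of general vectors (Do Ba et al., 2010), while adaptive measurements reduce it to a double logarithm for $\ell_2$ recovery (Indyk, Price and Woodruff, 2011).

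In this paper, the best convex loss with $d$ outputs is shown to be about as accurate as keeping the $d$ most likely classes. The upper bound holds for all distributions and has no logarithm of $K$. It comes from a jitter under which one quantile reveals both a class and a probability. The lower bound holds for each individual distribution whose logits contain some independent Gaussian noise, even when the loss and the decoder are designed for that distribution. To our knowledge, no average-case bound of this kind was known for arbitrary convex losses. When the ranked probabilities decay like $j^{-\beta}$, $\beta>1$, up to such noise and $K$ is large, the optimal error has exact order $d^{-(\beta-1)}$, whereas the estimator of Xu and Wang on an equally spaced grid has error of order at least $d^{-(\beta-1)/\beta}$. All the bounds describe the error that remains with unlimited data. No claim about sample efficiency is made.

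Section 2 defines the class of methods and constructs the improved loss. Section 3 states the bounds and the information inequality behind them, and works out some examples. Section 4 discusses their scope, and the proofs are collected in the appendix.

\section{Multiclass probability estimation via convex losses}

This section sets up the quantity to be bounded and describes the loss that nearly attains it.

\subsection{Losses, decoders and the error floor}

Throughout, $1\le d<K$, $\Delta$ is the probability simplex in $\mathbb R^K$, and $|\cdot|$ is the Euclidean norm. A \emph{convex loss with $d$ outputs} consists of a nonempty closed convex set $C\subset\mathbb R^d$ and continuous convex functions $L_1,\ldots,L_K:C\to\mathbb R$ that are bounded below. A \emph{decoder} is any measurable map $\psi:C\to\Delta$. A $C$-valued function $f$ yields the estimate $\psi(f({\bf x}))$, and has excess risk
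$$
e_L(f)=E\Big(\sum_i p_i({\bf X})L_i(f({\bf X}))-\inf_{u\in C}\sum_i p_i({\bf X})L_i(u)\Big).
$$
The method of Xu and Wang has $L_i(u)=\sum_{j}E\rho_{\tau_j}(i+\varepsilon-u_j)$, where $\rho_\tau$ is the check loss and $\varepsilon$ is uniform on $(-0.5,0.5)$. Non-crossing constraints can be placed in $C$. Hinge losses, output codes with convex losses, and the cross-entropy of a linear softmax layer of width $d$ are also covered.

The \emph{error floor} of the distribution of $({\bf X},Y)$ is
\begin{equation}\label{floor}
{\cal E}_d=\inf_{L,\psi}\ \lim_{\epsilon\downarrow0}\ \sup_{f:\,e_L(f)\le\epsilon}E\|\psi(f({\bf X}))-p({\bf X})\|_1 ,
\end{equation}
where the infimum is over all convex losses with $d$ outputs and all decoders. It is the best accuracy that a small excess risk can guarantee.

The lower bounds will not depend on a badly chosen $f$ in (\ref{floor}), since they hold for the population minimizers themselves. For $\lambda>0$, let
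$$
u_\lambda(p)=\argmin_{u\in C}\Big\{\sum_i p_iL_i(u)+\frac\lambda2|u|^2\Big\}.
$$
The value $\lambda=0$ is allowed whenever the unpenalized minimum is attained for almost every $p({\bf X})$. Then $u_0(p)$ denotes the minimizer of least norm, which equals $\lim_{\lambda\downarrow0}u_\lambda(p)$. In all cases, dominated convergence gives $e_L(u_\lambda\circ p)\to0$ as $\lambda\downarrow0$.

The benchmark for ${\cal E}_d$ is the tail mass. For $p\in\Delta$ with ranked entries $p_{(1)}\ge\cdots\ge p_{(K)}$, put
$$
t_k(p)=\sum_{j>k}p_{(j)},\qquad \bar t_k=E\,t_k(p({\bf X})).
$$
The $k$ leading classes may change arbitrarily with ${\bf x}$.

\subsection{Quantile regression with a wrapped jitter}

A jittered quantile at a uniformly random level falls on class $i$ with probability $p_i$. Thus $d$ such quantiles act as $d$ draws with replacement, which are often wasted on the same class. Drawing without replacement is more economical.

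\begin{lemma}\label{sample}
Let $q\in\Delta$ have positive entries. Draw $J_1,\ldots,J_d$ successively, each with probability proportional to $q_i$ among the classes not yet drawn. Then for $0\le k\le d$,
$$
E\Big(1-\sum_{j=1}^dq_{J_j}\Big)\le\frac{d+1}{d+1-k}\,t_k(q).
$$
\end{lemma}

The loss below carries out these draws and also measures the probabilities drawn. It repeats the labels $1,\ldots,K$ along the line in $T$ consecutive laps. The position of a quantile within its lap selects a class, and the number of the lap measures the total mass of the classes that remain.

Fix an integer $T$, and let $I=[\frac12,KT+\frac12]$, $C=I^d$ and $z(t)=(t-\frac12)/(KT)$. Let $G_i$ be the distribution function of $i+KW+\varepsilon$, where $W$ is uniform on $\{0,\ldots,T-1\}$ and $\varepsilon$ is independent of $W$ with a smooth density supported in $[-\frac18,\frac18]$. Let $\chi_i:\mathbb R\to[0,1]$ be smooth, equal to 1 within distance $\frac18$ of $i+K\mathbb Z$, and equal to 0 at distance $\frac12$ or more. For levels $\tau=(\tau_1,\ldots,\tau_d)$, define
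\begin{equation}\label{stage}
\Lambda_{ji}(u)=\int_{1/2}^{u_j}\Big(G_i(t)\prod_{l<j}\big(1-\chi_i(u_l)\big)-\tau_j+\frac{z(t)}T\Big)dt .
\end{equation}
The last term is a small ridge penalty. When the product equals 1, the rest is the expected check loss of the jittered label, up to a constant. When class $i$ has been selected by an earlier coordinate, the product equals 0, as if the response had been moved to the right end of $I$.

The $d$ stages are combined into one loss by
\begin{equation}\label{loss}
\bar L_i=\sum_{j=1}^d\epsilon^j\Lambda_{ji},\qquad L^\tau_i=(1-\kappa)\bar L_i+\frac\kappa K\sum_{l=1}^K\bar L_l ,
\end{equation}
with small $\epsilon,\kappa\in(0,1)$. The levels are drawn independently and uniformly from $[\tau_*,2\tau_*]$, where $\tau_*=\kappa/(2K)$. To decode $u$, let $\hat J_j$ be the label congruent modulo $K$ to the integer nearest $u_j$, and set $\hat M_j=\tau_j/\max\{z(u_j),\tau_*/2\}$ and $\hat M_{d+1}=0$. Then $\psi^\tau(u)$ is the Euclidean projection onto $\Delta$ of
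\begin{equation}\label{decode}
\sum_{j=1}^d(\hat M_j-\hat M_{j+1})\,{\bf e}_{\hat J_j},
\end{equation}
where ${\bf e}_i$ is the $i$-th unit vector.

Removing the coordinates already found is a familiar step in adaptive sparse recovery (Indyk et al., 2011), and fitting one statistic given another is known as conditional elicitation (Emmer, Kratz and Tasche, 2015). Here the weights $\epsilon^j$ make the whole sequence a single convex problem, although the $\Lambda_{ji}$ need not be jointly convex.

\section{Statistical learning theory}

This section bounds ${\cal E}_d$ from both sides in terms of the tail masses $\bar t_k$.

\subsection{Bounds on the error floor}

Some condition is needed for a lower bound, since a constant $p({\bf X})$ can be written into the decoder. The following one is in the spirit of smoothed analysis (Spielman and Teng, 2004). Write $\sm(x)_i=e^{x_i}/\sum_{l=1}^Ke^{x_l}$.

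\medskip
{\it Assumption 1.} For some $0<\sigma\le1/2$, $p({\bf X})$ has the law of $\sm(\mu+\sigma Z)$, where $\mu$ is an arbitrary random vector in $\mathbb R^K$ and $Z\sim N(0,I_K)$ is independent of $\mu$.
\medskip

Noise with a larger standard deviation is covered by moving part of it into $\mu$. Assumption 1 holds, for some $\sigma$, in every Gaussian discriminant model with a common nonsingular covariance and affinely independent class means.

\begin{theorem}\label{lower}
Suppose Assumption 1 holds, and let $\pi=\sm(\mu)$. For every convex loss with $d$ outputs, every decoder $\psi$, every allowed $\lambda\ge0$ and every integer $k\ge d+2$,
$$
E\big\|\psi(u_\lambda(p({\bf X})))-p({\bf X})\big\|_1\ \ge\ \frac\sigma{31}\Big(1-\frac{d+1}k\Big)^2E\,t_k(\pi)\ \ge\ \frac\sigma{40}\Big(1-\frac{d+1}k\Big)^2\,\bar t_k .
$$
The same lower bounds hold for ${\cal E}_d$.
\end{theorem}

The bound is uniform in $(L,\psi)$, so it also applies to losses, label orders and decoders that are chosen at random or from an independent training sample. Convexity cannot be dropped. Without it, a single output can index a fine net of $\Delta$ scored by the Brier loss, which makes the error arbitrarily small.

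\begin{theorem}\label{upper}
For every $\eta>0$ there are $\kappa,T,\epsilon$ and $c_0$, depending only on $K,d,\eta$, for which the losses (\ref{loss}) are strongly convex on $C$ and the following holds. For every distribution of $({\bf X},Y)$ there is a function $\Gamma(\tau)$ such that, for all $\tau$, all $f$ and all $0\le k\le d$,
$$
E\|\psi^\tau(f({\bf X}))-p({\bf X})\|_1\le\Gamma(\tau)+c_0\,e_{L^\tau}(f),\qquad
E_\tau\Gamma(\tau)\le\frac{2(d+1)}{d+1-k}\,\bar t_k+\eta .
$$
In particular, ${\cal E}_d\le2(d+1)\bar t_k/(d+1-k)$.
\end{theorem}

Taking $k=2d+2$ and $k=d+2$ in Theorem 1, and $k=\lceil d/2\rceil$ and $k=d$ in Theorem 2, gives the main conclusion.

\begin{corollary}\label{main}
Under Assumption 1,
$$
\frac{\sigma}{160}\,\bar t_{2d+2}\le{\cal E}_d\le4\,\bar t_{\lceil d/2\rceil}
\qquad\mbox{and}\qquad
\frac{\sigma}{40(d+2)^2}\,\bar t_{d+2}\le{\cal E}_d\le2(d+1)\,\bar t_d .
$$
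\end{corollary}

Up to the displayed factors, one output therefore buys one class. The first pair of bounds determines the order of ${\cal E}_d$ for polynomial tails, and the second determines its exponent for exponential tails.

When $d$ is much smaller than the number of plausible classes, the relevant question is how much can be gained over a constant estimate. For Dirichlet probabilities the gain is small for every convex loss, and ordinary jittered quantiles already attain its order.

\begin{theorem}\label{dirichlet}
Let $p=p({\bf X})$ have the Dirichlet distribution with parameters $a_1,\ldots,a_K\in(0,1]$. Put $\theta=\sum_ia_i$ and $v_0=E|p-Ep|^2$.

(i) For every convex loss with $d$ outputs, every decoder and every allowed $\lambda\ge0$,
$$
E|\psi(u_\lambda(p))-p|^2\ge\Big(1-\frac{10d}\theta\Big)v_0 .
$$

(ii) Let $\varepsilon$ be uniform on $(-0.5,0.5)$. There are $d$ levels such that, if $n_i$ of the corresponding conditional quantiles of $Y+\varepsilon$ lie in $(i-0.5,i+0.5]$, then $\hat p_i=(a_i+n_i)/(\theta+d)$ satisfies
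$$
E|\hat p-p|^2\le\Big(1-\frac d{\theta+d}\Big)v_0 .
$$
\end{theorem}

Since $\min(1,10d/\theta)\le11d/(\theta+d)$, no convex loss explains more than 11 times the variance explained in (ii), whatever the values of $K$ and $d$.

\subsection{An information inequality}

Both lower bounds come from one property of convex minimization. Call $U:\mathbb R^N\to\mathbb R^D$ a \emph{regular statistic} if
$$
U(x)=\argmin_{u\in\mathbb R^D}\Big\{g_0(u)+\sum_{i=1}^Ne^{x_i}g_i(u)\Big\},
$$
where the $g_i$ are smooth and convex, $\sum_{i=0}^Ng_i$ is strongly convex, and $\nabla g_1(u),\ldots,\nabla g_N(u)$ span $\mathbb R^D$ for every $u$. Let $B=B(x,u)$ be the $D\times N$ matrix with columns $e^{x_i}\nabla g_i(u)$. Let $P=B^T(BB^T)^{-1}B$, which is an orthogonal projection of rank $D$, and let $Q=I_N-P$. For a function $F(x,u)$, write $\partial F$ for its Jacobian in $x$ with $u$ held fixed.

\begin{lemma}\label{info}
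Let $U$ be a regular statistic, let $\xi\in\mathbb R^N$ have density $e^{-V}$, and let $s=\nabla V$. Suppose that either (a) $\xi\sim N(\mu,\sigma^2I_N)$ with $\mu$ fixed, or (b) the $e^{\xi_i}$ are independent gamma variables with unit scale and shapes $a_i\le1$. Evaluate all functions at $(x,u)=(\xi,U(\xi))$. There is a random vector $R$ such that
\begin{equation}\label{stein}
E\,F^T(s-R)=E\tr(Q\,\partial F)
\end{equation}
for every $\mathbb R^N$-valued $F$ that is smooth near the graph of $U$, with $F$ square integrable and $\partial F$ integrable. Moreover,
\begin{equation}\label{second}
E|R|^2\le\tfrac43(\sigma^{-2}+2)D\ \mbox{ in case (a)},\qquad E|R|^2\le\tfrac{15}2D\ \mbox{ in case (b)}.
\end{equation}
\end{lemma}

Taking $F$ to depend on $u$ alone gives $E(s|U)=E(R|U)$. Hence (\ref{second}) bounds $E|E(s|U)|^2$, the trace of the Fisher information in $U$ about a shift of $\xi$. The bound involves neither $N$ nor any smoothness constant of the $g_i$. In case (a) with $\sigma\le1/2$ it is at most $2D/\sigma^2$, which is twice the information obtained by reading $D$ coordinates of $\xi$.

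The proof integrates by parts as in the van Trees inequality (Gill and Levit, 1995), but along the level sets of $U$. In the coordinates $e^{x_i}$, these are the flats of Ramaswamy and Agarwal (2016). The curvature of the loss enters through the determinant of the Hessian, as it does in density formulas for M-estimators (Skovgaard, 1990). The logarithmic gradient of this determinant can have squared length $D^2$, and the main step is a cancellation that leaves only $O(D)$.

\subsection{Theoretic examples}

Let Assumption 1 hold, with $\pi$ an arbitrary random rearrangement of a fixed positive vector $\nu_1\ge\cdots\ge\nu_K$ in $\Delta$. Then $t_k(\pi)=t_k(\nu)$, and $\bar t_k\le e^{1/4}t_k(\nu)$ by (\ref{moments}) in the appendix. Put $m=d+1$ and suppose $K\ge24m$.

On the equally spaced grid, the estimator of Xu and Wang takes values in $m^{-1}\mathbb Z$. Its error on class $i$ is therefore at least $p_i$ whenever $p_i\le1/(2m)$. By (\ref{moments}) and Markov's inequality, $\pi_i/4\le p_i\le6\pi_i$ with probability at least $1/2$ given $\mu$. For every training sample, its $L_1$ error is thus at least
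\begin{equation}\label{xw}
\frac18\sum_{j:\ \nu_j\le1/(12m)}\nu_j .
\end{equation}
Theorems 1 and 2 and the bound (\ref{xw}) give the following orders as $d$ grows. The implied constants depend only on $\sigma$ and on $\beta$ or $r$.

\begin{center}
\begin{tabular}{lll}
\hline\hline
Ranked probabilities & Best convex loss, ${\cal E}_d$ & Xu and Wang (2012)\\
\hline
$\nu_j=1/K$ & $\asymp1$ & $\gtrsim1$\\
$\nu_j\propto j^{-\beta}$, $\beta>1$ & $\asymp d^{-(\beta-1)}$ & $\gtrsim d^{-(\beta-1)/\beta}$\\
$\nu_j\propto r^j$, $0<r<1$ & $r^{\,d+O(\log d)}$ & $\gtrsim d^{-1}$\\
\hline\hline
\end{tabular}
\end{center}

The term $4K/m$ is informative only when $m$ is at least of order $K$. The first row shows that no convex loss removes this requirement in general. The other rows show that for concentrated probabilities the error can be improved polynomially or exponentially, and they identify where the improvement ends.

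\section{Summary}

This paper bounds the accuracy of estimating class probabilities through a convex loss with $d$ outputs. Under Assumption 1, the error floor lies between the tail masses beyond $d+2$ and beyond $d$ classes, up to factors that depend polynomially on $d$ and $\sigma$. The upper bound is attained by a jittered quantile regression that uses no knowledge of the distribution.

Three restrictions should be kept in mind. First, the decoder sees only the fitted values, as in Xu and Wang (2012), and not ${\bf x}$ itself. Second, Assumption 1 makes the law of $p({\bf X})$ full-dimensional in $\Delta$, so it excludes probabilities that depend smoothly on a few covariates. Third, the constant $c_0$ in Theorem 2 is very large and the regression functions of (\ref{loss}) can oscillate rapidly in ${\bf x}$. The construction shows that Theorem 1 is nearly sharp, but it is not proposed as a practical estimator. Whether a well-conditioned loss can reach the same floor is left open.

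\section*{Appendix: technical proofs}

\noindent{\bf Proof of Lemma 1.}
Give class $i$ an independent exponential clock of rate $q_i$. The first $d$ clocks to ring have the law of $J_1,\ldots,J_d$. The $K-k\ge d-k+1$ classes outside the $k$ largest have total rate $t=t_k(q)$. Let $\zeta$ be the time of the $(d-k+1)$-th ring among them. It stochastically dominates a sum of $d-k+1$ independent exponential variables of rate $t$.

If one of the $k$ largest classes, say $i$, rings before $\zeta$, then at most $(k-1)+(d-k)$ classes precede it, and it is drawn. Hence
$$
q_i\Pr(i\mbox{ is not drawn})\le q_iEe^{-q_i\zeta}\le q_i(1+q_i/t)^{-(d-k+1)}\le\frac t{d-k+1}.
$$
The expected mass not drawn is at most $t+kt/(d-k+1)$, as claimed. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Lemma 2.}
{\it Step 1: pointwise facts.} Let $H_i=e^{x_i}\nabla^2g_i(u)$ and $H=\nabla^2g_0(u)+\sum_iH_i$. By the implicit function theorem, $U$ is smooth with Jacobian $U'=-H^{-1}B$. In particular $U'Q=0$. Define $\ell,h\in\mathbb R^N$ by
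$$
\ell_i=P_{ii},\qquad h_i=\tr(H^{-1}H_i).
$$
Then $0\le\ell_i\le1$, $\sum_i\ell_i=D$, $h_i\ge0$ and $\sum_ih_i\le D$.

Let $E_k={\bf e}_k{\bf e}_k^T$. From $\partial_kB=BE_k$ one obtains
\begin{equation}\label{dP}
\partial_kP=QE_kP+PE_kQ .
\end{equation}
Thus $\partial_k\ell_i=2P_{ik}Q_{ik}$. By the Schur product theorem $\partial\ell$ is positive semidefinite, and its trace is $2D-2|\ell|^2$.

Next, the matrices $A_i=H^{-1/2}H_iH^{-1/2}$ are positive semidefinite with $\sum_iA_i\preceq I_D$, and $\partial_kh_i=\delta_{ik}h_i-\tr(A_iA_k)$. The numbers $\tr(A_iA_k)$ are nonnegative, and their sum over $k$ is at most $h_i$. So $\partial h$ is symmetric and diagonally dominant with nonnegative diagonal, and hence positive semidefinite. Both $\partial\ell$ and $\partial h$ are bounded, and
\begin{equation}\label{traces}
\tr(Q\,\partial\ell)\le2D-2|\ell|^2,\qquad \tr(Q\,\partial h)\ge0 .
\end{equation}

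{\it Step 2: the identity.} Let $v(x)=(QF)(x,U(x))$, with full Jacobian $v'$, and write $\dv v=\tr(v'Q)+\tr(Pv')$. Since $U'Q=0$, derivatives in $u$ do not contribute to the first term. By (\ref{dP}),
$$
\tr(v'Q)=\sum_k{\bf e}_k^TQ\,\partial_k(QF)=\tr(Q\,\partial F)-({\bf1}-\ell)^TPF .
$$
For the second term, differentiate the identity $B(x,U(x))v(x)=0$ to get
$$
Bv'=-B\diag(v)+\Big(\sum_iv_iH_i\Big)H^{-1}B .
$$
Multiplying on the left by $B^T(BB^T)^{-1}$ and taking traces gives $\tr(Pv')=(h-\ell)^Tv$. Therefore
$$
\dv v=\tr(Q\,\partial F)-({\bf1}-\ell)^TPF+(h-\ell)^TQF .
$$
This formula shows that $\dv v$ is integrable, and so are $v$ and $s^Tv$. Integrating by parts against smooth cutoffs whose gradients tend uniformly to zero yields $E\dv v=E\,s^TQF$. This is (\ref{stein}) with
$$
R=PR_1+QR_2,\qquad R_1=s-{\bf1}+\ell,\qquad R_2=h-\ell .
$$
The vector $R$ is square integrable because $s$ is.

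{\it Step 3: the second moment.} The vectors $R-R_1=Q(R_2-R_1)$ and $R-R_2=P(R_1-R_2)$ are orthogonal, so
$$
|R|^2=R^T(R_1+R_2)-R_1^TR_2 .
$$
Apply (\ref{stein}) to $F=R_1+R_2=s-{\bf1}+h$, for which $\partial F=\nabla^2V+\partial h$. As $Es=0$ and $E|s|^2=E\tr\nabla^2V$, this gives
$$
E\,R^T(R_1+R_2)=E\big[\tr(P\nabla^2V)+s^Th-\tr(Q\,\partial h)\big].
$$
On the other hand, $R_1^TR_2=s^Th-s^T\ell-({\bf1}-\ell)^T(h-\ell)$, so the terms $s^Th$ cancel. Also,
$$
({\bf1}-\ell)^T(h-\ell)=\sum_ih_i-D-\ell^Th+|\ell|^2\le|\ell|^2.
$$
Together with (\ref{traces}), this yields
\begin{equation}\label{R1}
E|R|^2\le E\big[\tr(P\nabla^2V)+s^T\ell+|\ell|^2\big].
\end{equation}
Applying (\ref{stein}) to $F=\ell$ and using (\ref{traces}) again,
\begin{equation}\label{R2}
E\,s^T\ell\le E\big[R^T\ell+2D-2|\ell|^2\big].
\end{equation}

In case (a), $\tr(P\nabla^2V)=D/\sigma^2$. By (\ref{R1}) and (\ref{R2}),
$$
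E|R|^2\le(\sigma^{-2}+2)D+E\big[R^T\ell-|\ell|^2\big]\le(\sigma^{-2}+2)D+\tfrac14E|R|^2 .
$$
In case (b), $s_i=e^{x_i}-a_i$ and $\nabla^2V=\diag(e^{x_i})$, so $\tr(P\nabla^2V)\le D+s^T\ell$. Hence
$$
E|R|^2\le5D+E\big[2R^T\ell-3|\ell|^2\big]\le5D+\tfrac13E|R|^2 .
$$
Rearranging proves (\ref{second}). \hfill$\Box$

\bigskip
The next lemma reduces general convex losses to regular statistics by adding $d$ auxiliary coordinates.

\begin{lemma}\label{approx}
Let $L$ be a convex loss with $d$ outputs and let $\lambda>0$. For $x\in\mathbb R^{K+d}$, put $S(x)=\sum_{i\le K}e^{x_i}$ and $p=\sm(x_1,\ldots,x_K)$. There are regular statistics $U^\epsilon:\mathbb R^{K+d}\to\mathbb R^d$ such that $(U^\epsilon,S)$ is also regular and $U^\epsilon(x)\to u_\lambda(p)$ for every $x$ as $\epsilon\downarrow0$.
\end{lemma}

\noindent{\bf Proof of Lemma 3.}
Add a constant so that $L_i\ge0$, and set $L_i=\infty$ outside $C$. The functions $\tilde L_i^\epsilon(u)=\inf_{v\in C}\{L_i(v)+|u-v|/\epsilon\}$ are nonnegative, convex and Lipschitz, and they increase to $L_i$ as $\epsilon\downarrow0$. Mollification gives smooth convex functions $L_i^\epsilon$ with $|L_i^\epsilon-\tilde L_i^\epsilon|\le\epsilon$. Take
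$$
g_0=0,\qquad g_i(u)=L_i^\epsilon(u)+\tfrac\lambda2|u|^2\quad(i\le K),\qquad g_{K+j}(u)=\epsilon u_j\quad(j\le d).
$$
These define a regular statistic $U^\epsilon$. Now adjoin a variable $t$, replace $g_0$ by $t^2/2$, and subtract $t$ from $g_1,\ldots,g_K$. The gradients of $g_1,g_{K+1},\ldots,g_{K+d}$ then span $\mathbb R^{d+1}$, and the minimizer is $(U^\epsilon,S)$.

Fix $x$, and let $m_*$ be the minimum value in the definition of $u_\lambda(p)$. Comparing $U^\epsilon$ with $u_\lambda(p)$ gives
$$
\sum_ip_i\tilde L_i^\epsilon(U^\epsilon)+\tfrac\lambda2|U^\epsilon|^2\le m_*+O\big(\epsilon(1+|U^\epsilon|)\big).
$$
Hence $U^\epsilon$ stays bounded. By monotonicity, any limit point $\bar u$ satisfies $\sum_ip_i\tilde L_i^{\epsilon_0}(\bar u)+\frac\lambda2|\bar u|^2\le m_*$ for each $\epsilon_0>0$. Letting $\epsilon_0\downarrow0$ shows that $\bar u=u_\lambda(p)$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem 1.}
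The claim is trivial for $k\ge K$, so let $k<K$. Condition on $\mu$ until the last step, and put $D=d+1$ and $\gamma=1-D/k$.

{\it Step 1: moments.} Let $\varrho_i=p_i/\pi_i=(\sum_l\pi_le^{\sigma(Z_l-Z_i)})^{-1}$. Jensen's inequality for the weights $\pi_l$ gives
\begin{equation}\label{moments}
E\varrho_i\le e^{\sigma^2}\le e^{1/4},\qquad E\varrho_i^{-2}\le e^{4\sigma^2}\le e .
\end{equation}
Summing $Ep_i$ over the classes outside the $k$ largest of $\pi$ shows that $Et_k(p)\le e^{1/4}t_k(\pi)$. Since $31e^{1/4}<40$, only the first inequality of the theorem needs proof.

{\it Step 2: many classes have a large relative error.} Suppose first that $\lambda>0$ and that $\psi$ is a smooth map from $\mathbb R^d$ to $(0,1)^K$. Let $\xi$ be $\mu+\sigma Z$ extended by $d$ independent $N(0,\sigma^2)$ coordinates. Apply Lemma 2 to the statistic $(U^\epsilon,S)$ of Lemma 3. As $\sigma\le1/2$, it gives $E|R|^2\le2D/\sigma^2$.

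Let $\Omega=k\pi_{(k)}+t_k(\pi)$ and $\omega_i=\min(\pi_i,\pi_{(k)})/\Omega$ for $i\le K$. Then $\sum_i\omega_i=1$ and $\omega_i\le1/k$. With $\delta=\sigma\sqrt\gamma/2$, define functions of $(x,u,t)$, $t>0$, by
$$
y_i=\tanh\frac{x_i-\log t-\log\psi_i(u)}\delta,\qquad F_i=\delta\omega_iy_i\quad(i\le K),
$$
and let $F_i=0$ for $i>K$. At $(u,t)=(U^\epsilon,S)$ the numerator in $y_i$ is $\log(p_i/\psi_i(U^\epsilon))$. Put $b^2=E\sum_i\omega_iy_i^2$ with $b\ge0$. The matrix $\partial F$ is diagonal, and
$$
E\tr(Q\,\partial F)=E\sum_{i\le K}\omega_i(1-P_{ii})(1-y_i^2)\ge1-\frac Dk-b^2=\gamma-b^2 .
$$
Since $Es_i^2=\sigma^{-2}$ and $E|F|^2\le\delta^2b^2/k$, the Cauchy--Schwarz inequality gives
$$
E\,F^T(s-R)\le\frac{\delta b}\sigma+\frac{\delta b}\sigma\sqrt{\frac{2D}k}\le\frac32\sqrt\gamma\,b .
$$
By (\ref{stein}), $(b+2\sqrt\gamma)(b-\sqrt\gamma/2)\ge0$. Therefore $b\ge\sqrt\gamma/2$.

{\it Step 3: from relative error to $L_1$ error.} Because $|\log(p_i/\psi_i)|\ge\delta|y_i|$ and $\delta\le1/4$,
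$$
|\psi_i(U^\epsilon)-p_i|\ge p_i\big(1-e^{-\delta|y_i|}\big)\ge\tfrac78\,\delta p_i|y_i|\ge\tfrac78\,\delta\,\Omega\,\omega_i\varrho_i|y_i| .
$$
By $|y_i|\le1$, H\"older's inequality and (\ref{moments}),
$$
b^2\le E\sum_i\omega_i(\varrho_i|y_i|)^{2/3}\varrho_i^{-2/3}\le\Big(E\sum_i\omega_i\varrho_i|y_i|\Big)^{2/3}e^{1/3}.
$$
Combining the last two displays,
$$
E\|\psi(U^\epsilon)-p\|_1\ge\frac{7\delta\,\Omega\,b^3}{8\sqrt e}\ge\frac{7\sigma\gamma^2\Omega}{128\sqrt e}\ge\frac{\sigma\gamma^2}{31}\,t_k(\pi).
$$

{\it Step 4: limits.} Let $\epsilon\downarrow0$ and average over $\mu$. Bounded convergence gives the theorem for $\lambda>0$ and smooth $\psi$, and letting $\lambda\downarrow0$ gives it for $\lambda=0$. Every measurable decoder is a limit of smooth maps into $(0,1)^K$ in $L_1$ of the law of $u_\lambda(p({\bf X}))$, so the bound holds for all decoders. It holds for ${\cal E}_d$ because $e_L(u_\lambda\circ p)\to0$ as $\lambda\downarrow0$. \hfill$\Box$

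\bigskip
\noindent{\bf Proof of Theorem 2.}
Fix $\kappa$ and $T\ge6/\tau_*$ for now. For $p\in\Delta$, let $q=(1-\kappa)p+\kappa{\bf1}/K$ and $\Lambda_j=\sum_iq_i\Lambda_{ji}$. Then $\sum_ip_iL_i^\tau=\sum_j\epsilon^j\Lambda_j$ and $q_i\ge2\tau_*$. In this proof, $\partial_j$ denotes differentiation in $u_j$.

{\it Step 1: convexity.} The function $\Lambda_{ji}$ is smooth, depends only on $u_1,\ldots,u_j$, and has $\partial_j^2\Lambda_{ji}\ge1/(KT^2)$. As $\epsilon\downarrow0$,
$$
\epsilon^{-(a+b)/2}\,\partial_a\partial_b\bar L_i=\sum_{j\ge\max(a,b)}\epsilon^{\,j-(a+b)/2}\,\partial_a\partial_b\Lambda_{ji}\ \longrightarrow\ \delta_{ab}\,\partial_a^2\Lambda_{ai}
$$
uniformly on $C$. These second derivatives do not depend on $\tau$. So for each sufficiently small $\epsilon$ there is $c>0$ such that $\nabla^2L_i^\tau\succeq cI_d$ on $C$ for all $i$ and $\tau$.

{\it Step 2: the minimizer is nearly sequential.} Define $v\in C$ by letting $v_j$ minimize $\Lambda_j(v_1,\ldots,v_{j-1},\cdot)$ over $I$. Let $u^*$ minimize $\sum_j\epsilon^j\Lambda_j$ over $C$. The first-order conditions in coordinate $j$ give
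$$
\big(\partial_j\Lambda_j(u^*)+O(\epsilon)\big)(v_j-u_j^*)\ge0,\qquad \partial_j\Lambda_j(v)(u_j^*-v_j)\ge0 .
$$
Add them, and use $\partial_j^2\Lambda_j\ge1/(KT^2)$ and the boundedness of the mixed derivatives. This yields $|u_j^*-v_j|=O(\epsilon+\sum_{l<j}|u_l^*-v_l|)$, with constants independent of $p$ and $\tau$. By induction on $j$, $\|u^*-v\|_\infty\le1/8$ for all $p$ and $\tau$ once $\epsilon$ is small.

{\it Step 3: the sequential solution samples without replacement.} Say that stage $j$ succeeds with label $J_j$ if all earlier stages succeed and $v_j$ is within $1/8$ of $J_j+K\mathbb Z$, where $J_j$ belongs to ${\cal A}_j=\{1,\ldots,K\}\setminus\{J_1,\ldots,J_{j-1}\}$. Condition on levels $\tau_1,\ldots,\tau_{j-1}$ for which the earlier stages succeed. At $v$, the product in (\ref{stage}) is then the indicator of $i\in{\cal A}_j$. Put $M_j=\sum_{i\in{\cal A}_j}q_i\in[2\tau_*,1]$ and
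$$
\Phi(t)=\sum_{i\in{\cal A}_j}q_iG_i(t)+z(t)/T .
$$
This function increases strictly and continuously on $I$ from 0 to $M_j+1/T$, so $\Phi(v_j)=\tau_j$.

On the lap $[rK+\frac12,(r+1)K+\frac12]$, $0\le r<T$, both $G_i$ and $z$ increase from $r/T$ to $(r+1)/T$. Hence $\Phi$ maps this lap into $[\tau_*,2\tau_*]$ whenever
$$
T\tau_*/M_j\le r\le(2T\tau_*-1)/M_j-1 .
$$
There are at least $(T\tau_*-3)/M_j$ such integers $r$, and all lie in $[0,T-1]$. For $i\in{\cal A}_j$, $\Phi$ increases by at least $q_i/T$ on $[i+rK-\frac18,i+rK+\frac18]$. As $\tau_j$ is uniform on $[\tau_*,2\tau_*]$, stage $j$ succeeds with label $i$ with conditional probability at least
$$
\Big(1-\frac3{T\tau_*}\Big)\frac{q_i}{M_j}.
$$
Multiply these bounds over $j$, and count failure as a separate outcome. The law of $(J_1,\ldots,J_d)$ is then within total variation distance $3d/(T\tau_*)$ of the law in Lemma 1.

{\it Step 4: decoding.} Suppose that all stages succeed and that $\|u-v\|_\infty\le1/4$. Then $\hat J_j=J_j$. From $\Phi(v_j)=\tau_j$ and $|G_i-z|\le1/T$ it follows that $|\tau_j-M_jz(u_j)|\le3/T$. Thus $z(u_j)\ge\tau_*/2$ and $|\hat M_j-M_j|\le6/(T\tau_*)$. The vector (\ref{decode}) is therefore within Euclidean distance $12d/(T\tau_*)$ of
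$$
q^\circ=\sum_{j<d}q_{J_j}{\bf e}_{J_j}+M_d\,{\bf e}_{J_d}\in\Delta,
$$
and so is its projection $\psi^\tau(u)$. Since $\|q^\circ-q\|_1=2(1-\sum_jq_{J_j})$ and $\|q-p\|_1\le2\kappa$,
$$
\|\psi^\tau(u)-p\|_1\le\Gamma(p,\tau):=2\Big(1-\sum_{j=1}^dq_{J_j}\Big)+2\kappa+\frac{12d\sqrt K}{T\tau_*}.
$$
Set $\Gamma(p,\tau)=2$ if some stage fails. By Step 3, Lemma 1 and $t_k(q)\le t_k(p)+\kappa$,
$$
E_\tau\Gamma(p,\tau)\le\frac{2(d+1)}{d+1-k}\,t_k(p)+2(d+2)\kappa+\frac{6d+12d\sqrt K}{T\tau_*}.
$$
Choose $\kappa$ and then $T$ so that the last two terms sum to at most $\eta$. Then choose $\epsilon$ as required by Steps 1 and 2.

If instead $\|u-v\|_\infty>1/4$, then $|u-u^*|>1/8$. By strong convexity the conditional excess risk of $u$ is at least $c/128$, while the $L_1$ error is at most 2. The theorem follows with $c_0=256/c$ and $\Gamma(\tau)=E\,\Gamma(p({\bf X}),\tau)$. For its last claim, fix $\tau$ with $\Gamma(\tau)\le E_\tau\Gamma(\tau)$ and let $\eta\downarrow0$. \hfill$\Box$

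\bigskip
\noindent{\bf Proof of Theorem 3.}
(i) The claim is trivial for $\theta\le10$, so let $\theta>10$. Write $p=w/S$, where the $w_i$ are independent gamma variables of shapes $a_i$ and $S=\sum_iw_i$. Then $S$ is independent of $p$ and has mean $\theta$. Put $U=u_\lambda(p)$.

For $\lambda>0$, adjoin $d$ independent gamma variables of shape 1, and apply case (b) of Lemma 2 to the statistic $U^\epsilon$ of Lemma 3. Take $F=(\phi(u),0)$ with $\phi:\mathbb R^d\to\mathbb R^K$ smooth and bounded. Then $\partial F=0$, so
$$
E\,\phi(U^\epsilon)^T(w-a)=E\,F^TR\le\big(\tfrac{15}2d\,E|\phi(U^\epsilon)|^2\big)^{1/2}.
$$
Letting $\epsilon\downarrow0$, and then $\lambda\downarrow0$ if needed, gives the same inequality for $U$. Such $\phi$ are dense in $L_2$ of the law of $U$, so $E|E(w|U)-a|^2\le15d/2$. As $E(w|U)=\theta E(p|U)$ and $a=\theta Ep$,
$$
E|\psi(U)-p|^2\ge v_0-E|E(p|U)-Ep|^2\ge v_0-\frac{15d}{2\theta^2}.
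$$
Finally, $\sum_ia_i^2\le\theta$ gives
$$
v_0=\frac{1-\sum_ia_i^2/\theta^2}{\theta+1}\ge\frac{\theta-1}{\theta(\theta+1)}\ge\frac3{4\theta}.
$$
Hence $15d/(2\theta^2)\le10d\,v_0/\theta$, which proves (i).

(ii) Draw the $d$ levels independently and uniformly from $(0,1)$. Given $p$, the counts $(n_i)$ are multinomial with parameters $d$ and $p$, so $\hat p$ is the posterior mean of $p$. With $\bar p_i=a_i/\theta$,
$$
{\rm Var}(n_i)=\frac{d(\theta+d)}{\theta+1}\,\bar p_i(1-\bar p_i)=d(\theta+d)\,{\rm Var}(p_i).
$$
Thus $E|\hat p-Ep|^2=d\,v_0/(\theta+d)$, and the inequality in (ii) is an equality on average over the levels. It therefore holds for some fixed choice of them. \hfill$\Box$

\end{document}
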